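# A short proof of the flipping-probability error bound for linear classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the uniform risk bound of Kabán and Durrant, which controls the zero-one error of every linear classifier by its flipping probabilities under random projection. The proof follows the classifier that overfits most. When a point is added to the sample, the new maximizer has at least as large a margin on that point as the old one. For a sample of Poisson size, this reduces the uniform bound to the variance of a sum of vectors. The argument needs no symmetrization, contraction lemma, Rademacher complexity or Gamma function estimates. It also halves the coefficient of the complexity term, and we show that the new coefficient is optimal.

## 1. Introduction

Let $\mathcal T^N=\{(x_n,y_n)\}_{n=1}^N$ be drawn i.i.d. from an arbitrary distribution $\mathcal D$ on $\mathbb R^d\times\{-1,1\}$. A vector $h\in\mathbb R^d$ defines the classifier $x\mapsto\operatorname{sign}(h^Tx)$, whose risk under the zero-one loss is $\Pr_{x,y}[h^Txy\le0]$. We want to bound this risk from the sample, simultaneously for all $h$, when $d$ may be much larger than $N$.

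Kabán and Durrant [1, Theorem 3.1] proved such a bound. Its empirical term measures how often the predictions of $h$ would be wrong after a random projection to $k$ dimensions, and its complexity term has order $\sqrt{k/N}$. We regard it as the main theorem of [1], since the other dataspace bounds, the connections to boosting and the experiments there are all built on it. The compressive bounds in Section 2 of [1] are separate consequences of the VC theorem and are not treated here. The journal article [2] develops the same material, but our numbering and comparisons refer to [1].

This note has two goals:

- To prove that theorem in full, quoting only the bounded differences inequality.
- To determine the best coefficient of $\sqrt{k/N}$.

Section 1.1 fixes the tools, Section 2 states and discusses the results, and Section 3 contains the proofs.

### 1.1 Tools and definitions

#### 1.1.1 Flipping probability

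Let $R$ be a $k\times d$ matrix with i.i.d. centred Gaussian entries, and let $\theta_u^h$ be the angle between $u$ and $h$. Following [1, 3], put

$$f_k(\theta_u^h):=\Pr\nolimits_R\{(Rh)^TRu\le0\}.$$

Positive rescaling changes neither $f_k$ nor the risk. We therefore give the entries of $R$ unit variance, normalize $h$, and write $u=xy/\|x\|$ and $u_n=x_ny_n/\|x_n\|$. Then $\cos\theta_u^h=h^Tu$, which we call the *margin*. Zero vectors are left as they are, and give margin $0$ and $f_k=1$.

#### 1.1.2 Bounded differences

**Theorem 1.1** (McDiarmid [4]). *Let $W$ be a measurable function of $N$ independent random variables that changes by at most $1/N$ when any one of them is changed. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$W\le \mathrm E W+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

## 2. Error bounds with the zero-one loss

### 2.1 Bounds on dataspace classification

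**Theorem 2.1.** *Let $k\ge1$ be an integer and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal T^N$, every $h\in\mathbb R^d$ satisfies*

$$\Pr\nolimits_{x,y}[h^Txy\le0]\le\frac1N\sum_{n=1}^N\min\big(1,2f_k(\theta^h_{x_ny_n})\big)+\sqrt{\frac2\pi}\sqrt{\frac kN}+3\sqrt{\frac{\log(2/\delta)}{2N}}.$$

Theorem 3.1 of [1] is the same inequality for $k\le d$, with the middle term doubled.

The proof uses two lemmas. The first places a ramp between the zero-one loss and the empirical loss of the theorem.

**Lemma 2.2** (Ramp). *Let $L_k=\sqrt{1+2k/\pi}$ and $\varphi_k(a)=\min(1,\max(0,1-L_ka))$. For $a=\cos\theta$,*

$$\mathbf 1(a\le0)\le\varphi_k(a)\le\min(1,2f_k(\theta)).$$

The second supplies uniformity over $h$, with no dependence on $d$.

**Lemma 2.3** (Expected overfitting). *Let $\varphi:\mathbb R\to[0,1]$ be non-increasing and $L$-Lipschitz. Let $u_1,u_2,\dots$ be i.i.d. in the unit ball of $\mathbb R^d$, and put $m(h)=\mathrm E\,\varphi(h^Tu_1)$. Then*

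$$\mathrm E\sup_{\|h\|\le1}\Big[m(h)-\frac1N\sum_{i=1}^N\varphi(h^Tu_i)\Big]\le\frac{L+1/2}{\sqrt N}.$$

We also recover Theorem 3.2 of [1], where $k$ may vary from point to point, with the same coefficient halved.

**Corollary 2.4.** *Let $k(xy,h)$ be a positive-integer-valued function, and write $k_n=k(x_ny_n,h)$ and $K=\max_nk_n$. With probability at least $1-\delta$, every $h$ satisfies*

$$\Pr\nolimits_{x,y}[h^Txy\le0]\le\frac1N\sum_{n=1}^N\min\big(1,2f_{k_n}(\theta^h_{x_ny_n})\big)+\Big(\sqrt{\tfrac2\pi}+3\sqrt{\tfrac{\log2}2}\Big)\sqrt{\frac KN}+3\sqrt{\frac{\log(2/\delta)}{2N}}.$$

### 2.2 Relation to existing work

The proof in [1] has an analytic part and a probabilistic part. The analytic part expresses $f_k$ through the $F$-distribution, differentiates it, and bounds the derivative using the duplication formula and Wendel's inequality. That derivative bound requires $k\ge2$, since the factor $(1-a^2)^{(k-2)/2}$ is unbounded for $k=1$. Lemma 2.2 replaces this part, for every $k\ge1$, by the fact that the Gaussian density is at most $1/\sqrt{2\pi}$.

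The probabilistic part is the standard route to margin bounds without logarithmic factors, due to Koltchinskii and Panchenko [5] and Bartlett and Mendelson [6]. This is the closest earlier argument, and we keep its ramp and its use of bounded differences. To bound the expected supremum, that route introduces a ghost sample and random signs, removes the loss one coordinate at a time by the contraction lemma [7], and estimates the Rademacher complexity of the linear class. The result is $2L/\sqrt N$.

Lemma 2.3 replaces these steps by one comparison of two maximizers, averaged over the sample size. It exploits the monotonicity of the loss, which the contraction lemma does not require. Other routes do not shorten the standard one: the PAC-Bayesian margin bound of McAllester [8] has extra logarithmic factors, and the sharper first-order bound of Larsen and Schalburg [9] itself uses contraction.

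The separate ingredients of our argument are classical:

- Giving the sample a Poisson size goes back to Kac [10].
- The index shift in (3.3) is a special case of Mecke's formula [11, Theorem 4.1], which we derive directly.
- Exchanging a training point for a test point underlies leave-one-out and stability analysis [12].
- Inequality (3.2) is an elementary instance of the monotone dependence of optimizers on the objective [13].

We have not found these ingredients combined to prove a margin bound.

### 2.3 How good is the constant?

**Proposition 2.5.** *Fix $\delta\in(0,1)$. Suppose that, for constants $c$ and $C$, Theorem 2.1 holds for all $N$, all $k\le d$ and all $\mathcal D$ with its last two terms replaced by $(c\sqrt k+C)/\sqrt N$. Then $c\ge\sqrt{2/\pi}$.*

## 3. Proofs of Main Results

### 3.1 Flipping probability: proof of Lemma 2.2

Since $\mathbf 1(a\le0)\le\varphi_k(a)\le1$, it suffices to show $\varphi_k(a)\le2f_k(\theta)$. This is trivial if $h$ or $u$ is zero, so let both be unit vectors, and put $b=\sqrt{1-a^2}$.

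The vector $u-ah$ is orthogonal to $h$ and has length $b$. Hence $R(u-ah)$ is independent of $Rh$ and has i.i.d. $\mathcal N(0,b^2)$ entries. So $(Rh)^TRu$ is distributed as $\rho(a\rho+bZ)$, where $\rho=\|Rh\|$ and $Z\sim\mathcal N(0,1)$ is independent of $\rho$. Thus

$$f_k(\theta)=\Pr\{a\rho+bZ\le0\},\qquad \mathrm E\rho\le(\mathrm E\rho^2)^{1/2}=\sqrt k.\tag{3.1}$$

If $a\le0$, then $2f_k(\theta)\ge2\Pr\{Z\le0\}=1$. If $a\ge1/L_k$, then $\varphi_k(a)=0$. In the remaining case $b\ge(1-L_k^{-2})^{1/2}=\sqrt{2k/\pi}\,/L_k$, and the bound on the Gaussian density gives

$$1-2f_k(\theta)=\Pr\{|Z|<a\rho/b\}\le\sqrt{\frac2\pi}\,\frac ab\,\mathrm E\rho\le L_ka.\qquad\square$$

### 3.2 Proofs of the uniform bounds

#### 3.2.1 Proof of Lemma 2.3

By continuity, the supremum is the increasing limit of maxima over the initial segments of a dense sequence in the unit ball. By bounded convergence, we may therefore let $h$ range over a fixed finite list. For $n\ge0$ define

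$$F_n(h)=N\,m(h)-\sum_{i=1}^n\varphi(h^Tu_i),$$

where the coefficient $N$ stays fixed as $n$ varies. Let $h_n$ be the first maximizer of $F_n$ in the list. It is a symmetric function of $u_1,\dots,u_n$ and is independent of $u_{n+1}$. We must show that $\mathrm E F_N(h_N)\le(L+\frac12)\sqrt N$.

*Adding a point.* We have

$$h_{n+1}^Tu_{n+1}\ge h_n^Tu_{n+1}.\tag{3.2}$$

Indeed, suppose $h$ has a smaller margin on $u_{n+1}$ than $h_n$ does. Since $\varphi$ is non-increasing,

$$F_{n+1}(h_n)-F_{n+1}(h)\ge F_n(h_n)-F_n(h)\ge0.$$

If the left side is zero, then $h$ also maximizes $F_n$, so it comes after $h_n$ in the list. In either case $h\ne h_{n+1}$.

*Averaging.* The function $g(a)=\varphi(a)+La$ is non-decreasing. Let $\mu=\mathrm Eu_1$, and let $M$ be Poisson with mean $N$, independent of the $u_i$. Its probabilities $p_n$ satisfy $(n+1)p_{n+1}=Np_n$. Using in turn symmetry, this identity, (3.2) and independence,

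$$\begin{aligned}
\mathrm E\sum_{i=1}^Mg(h_M^Tu_i)&=\sum_{n\ge1}np_n\,\mathrm E\,g(h_n^Tu_n)=N\sum_{n\ge0}p_n\,\mathrm E\,g(h_{n+1}^Tu_{n+1})\\
&\ge N\sum_{n\ge0}p_n\,\mathrm E\,g(h_n^Tu_{n+1})=N\,\mathrm E\big[m(h_M)+Lh_M^T\mu\big].
\end{aligned}\tag{3.3}$$

Put $S=\sum_{i=1}^Mu_i$. Then $\mathrm ES=N\mu$, and $\mathrm E[M(M-1)]=N^2$ gives $\mathrm E\|S\|^2=N\,\mathrm E\|u_1\|^2+N^2\|\mu\|^2$. Hence $\mathrm E\|S-N\mu\|^2\le N$. Rearranging (3.3) and applying Cauchy–Schwarz,

$$\mathrm EF_M(h_M)\le L\,\mathrm E\big[h_M^T(S-N\mu)\big]\le L\sqrt N.$$

*Returning to $N$ points.* Since $0\le\varphi\le1$,

$$F_N(h_N)\le F_M(h_N)+(M-N)_+\le F_M(h_M)+(M-N)_+.$$

Take expectations and use $\mathrm E(M-N)_+=\frac12\mathrm E|M-N|\le\frac12\sqrt N$. $\square$

#### 3.2.2 Proof of Theorem 2.1

Take $\varphi=\varphi_k$ in Lemma 2.3, so that $m(h)$ is at least the risk of $h$. The supremum in that lemma changes by at most $1/N$ when one point is changed. By Theorem 1.1, with probability at least $1-\delta$, every $h$ satisfies

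$$\Pr\nolimits_{x,y}[h^Txy\le0]\le\frac1N\sum_{n=1}^N\varphi_k(h^Tu_n)+\frac{L_k+1/2}{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

Put $s=\sqrt{2k/\pi}$. Since $s>3/4$, we have $L_k=\sqrt{1+s^2}\le s+\frac12$. Since $2\log2>1$, we have $1/\sqrt N\le2\sqrt{\log(2/\delta)/(2N)}$. Therefore

$$\Pr\nolimits_{x,y}[h^Txy\le0]\le\frac1N\sum_{n=1}^N\varphi_k(h^Tu_n)+\sqrt{\frac{2k}{\pi N}}+3\sqrt{\frac{\log(2/\delta)}{2N}}.\tag{3.4}$$

Applying Lemma 2.2 to each summand completes the proof. $\square$

#### 3.2.3 Proof of Corollary 2.4

By a union bound, with probability at least $1-\delta$, inequality (3.4) holds for every $k\ge1$ with $2^{-k}\delta$ in place of $\delta$. Given $h$, use it with $k=K$. The ramps decrease with $k$, so

$$\varphi_K(h^Tu_n)\le\varphi_{k_n}(h^Tu_n)\le\min\big(1,2f_{k_n}(\theta^h_{u_n})\big).$$

Finally, $\sqrt{\log(2/\delta)+K\log2}\le\sqrt{\log(2/\delta)}+\sqrt{K\log2}$. $\square$

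### 3.3 Optimality: proof of Proposition 2.5

Fix $k$ and take $N\ge k$ and $d=N^2$. Let $y=1$, and let $x$ be uniform on the standard basis of $\mathbb R^d$. Given any sample, let $h$ be the normalized sum of the $r\le N$ distinct basis vectors that occur in it.

Every unseen basis vector has margin zero, so the risk of $h$ is $1-r/d\ge1-1/N$. Every training point has margin $a=r^{-1/2}\ge N^{-1/2}$, so (3.1) gives

$$1-2f_k(\theta^h_{u_n})=\Pr\{b|Z|<a\rho\}\ge\Pr\{|Z|<\rho/\sqrt N\}.$$

These estimates hold for every sample, so the assumed bound forces

$$c\sqrt k+C\ge\sqrt N\,\Pr\{|Z|<\rho/\sqrt N\}-1/\sqrt N.$$

As $N\to\infty$, the right side tends to $\sqrt{2/\pi}\,\mathrm E\rho$, by conditioning on $\rho$ and dominated convergence. Now divide by $\sqrt k$ and let $k\to\infty$. Since $\rho^2$ is a sum of $k$ independent squared standard Gaussians, the law of large numbers and Fatou's lemma give $\liminf_k\mathrm E\rho/\sqrt k\ge1$. Hence $c\ge\sqrt{2/\pi}$. $\square$

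## 4. Conclusions

The dataspace bound of Kabán and Durrant follows from a bound on the Gaussian density, the comparison (3.2) averaged over a Poisson sample size, and bounded differences. The factor of two in the original complexity term came from symmetrization, and removing it leaves the optimal coefficient $\sqrt{2/\pi}$. Lemma 2.3 applies equally to any other bounded, non-increasing Lipschitz loss of the margin.
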